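# Strong Consistency of Random Weighting with a Rich-Gets-Richer Penalty and Unknown Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ng and Newton (2022) proposed the random-weighting scaled DP-rich (RW SDP-rich) posterior for clustering. They proved strong consistency for simplified versions, with a fixed covariance and a negligible rich-gets-richer penalty. We prove strong consistency for the full method, without assuming a unique optimum or bounded support. The limit is an entropy-penalized clustering of pairs, each consisting of an observation and its weight. When the price of a cluster is $o(n)$ and the covariance is estimated, there is a sharp threshold. The posterior is consistent if the rich-gets-richer coefficient exceeds one, and it collapses if the coefficient is below one. For such prices, the consistent limit has finitely many clusters exactly when the data have bounded support. We also prove a Bernstein–von Mises theorem that accounts for estimation of the partition and gives the limiting coverage of credible intervals.

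**Keywords:** Dirichlet process mixture, random weighting, DP-rich, strong consistency, entropy-constrained quantization, Bernstein–von Mises theorem.

## 1 Introduction

**Motivation.** Ng and Newton (2022) approximate a Dirichlet process mixture posterior by minimizing a clustering objective under many independent sets of exponential weights. Their principal method, RW SDP-rich, estimates a covariance matrix and carries a rich-gets-richer (*rgr*) penalty inherited from the Chinese restaurant process.

Their consistency results, Theorems 5.1 and 5.2, exclude both features. The covariance is fixed, and the *rgr* penalty is zero or, in their Remark 5.1, asymptotically negligible. The theorems also require a unique population optimum, and either a fixed number of clusters or a price per cluster that is linear in $n$. The result for partitions further requires a density with bounded support.

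The full method needs a different argument. The weights multiply the distances but not the cluster counts. Its limit therefore cannot be read off from consistency of the Bayesian bootstrap.

**Related work.** Pollard (1981, 1982) proved consistency and asymptotic normality for $K$-means. Jaffe (2022) removed the uniqueness assumption and allowed adaptive choices of $K$. Blanchard et al. (2025) showed that consistency can fail without a second moment. Gallegos and Ritter (2013) proved consistency for classification likelihoods with unknown covariances and a bounded number of clusters.

For the Bayesian bootstrap, Lyddon et al. (2019) obtained normal limits for smooth losses. Ohnishi and Li (2026) treated quantization losses on a compact set, with a fixed ceiling on the number of groups. In both papers the weights multiply the whole loss.

The closest analysis of the *rgr* term is due to Rajkowski (2019). He showed that the unweighted maximum a posteriori partition approaches the optimizers of an entropy-penalized criterion, for a known covariance and a density with bounded support. This is the criterion of entropy-constrained quantization (Chou et al., 1989). György et al. (2003) proved that its optimizers exist, and that they have finitely many cells when the tails are lighter than Gaussian. Random distortion weights seen by an encoder were studied in coding theory by Martinian et al. (2008).

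**Our contribution.** Section 3 identifies the population problem behind RW SDP-rich, and Section 4 gives four results.

- Theorem 4.1 proves strong consistency with a nonvanishing *rgr* penalty and an estimated covariance. It needs neither uniqueness nor bounded support.
- Theorem 4.2 shows that the threshold on the *rgr* coefficient in Theorem 4.1 cannot be lowered.
- Theorem 4.3 describes the number of clusters when their price is $o(n)$.
- Theorem 4.4 gives the root-$n$ limit and its coverage. Theorem 5.3 of Ng and Newton gives a normal limit only for a partition fixed in advance.

Like the theorems being improved, these concern global minimizers of the objective. Two boundary cases are left open, and we identify them where they arise. The longer proofs are in the Supplementary Material below.

## 2 Preliminaries

### 2.1 Random weighting: objective and posterior

Let $y_1,y_2,\dots$ be i.i.d. from a distribution $F_*$ on $\mathbb R^d$ with support $\Omega$. Throughout, $F_*$ has a finite second moment. Let $W_1,W_2,\dots$ be i.i.d. $\mathrm{Exp}(1)$, independent of the data. Write $S=\sum_{i\le n}W_i$ and $\|x\|_\Sigma^2=x'\Sigma^{-1}x$, and let $(Y,W)$ be a generic copy of $(y_1,W_1)$.

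For labels $z$ defining $\kappa$ nonempty clusters of sizes $n_k$, the objective (3.6) of Ng and Newton is

$$
\begin{aligned}
\mathscr L_n={}&\frac12\Big[\sum_{i=1}^nW_i\|y_i-\mu_{z_i}\|_\Sigma^2+\xi_0\sum_{k=1}^\kappa\|\mu_k-\mu_0\|_\Sigma^2+\operatorname{tr}(\psi_0\Sigma^{-1})\Big]\\
&+\frac{S+\nu}{2}\log|\Sigma|+\lambda_1\kappa-\lambda_2\sum_{k=1}^\kappa\log\Gamma(n_k).
\end{aligned}\tag{2.1}
$$

Here $\psi_0$ is positive definite and $\nu=\nu_0-d-1>0$.

In the *estimated* setup, $\xi_0>0$ and $\Sigma$ ranges over all positive definite matrices. This is RW SDP-rich. In the *fixed* setup, $\xi_0\ge0$ and $\Sigma=\Sigma_0$ is given. The choice $\Sigma_0=I/2$, $\xi_0=0$ is RW DP-rich. Setting $\lambda_2=0$ gives the DP-means variants.

A *draw* is any measurably selected global minimizer of (2.1), with clusters numbered by decreasing size. It has labels $z_i$, number of clusters $\kappa_n$, centroids $\mu_{n,k}$, proportions $\pi_{n,k}=n_k/n$ and covariance $\Sigma_n$. Its conditional law given the data is $\Pi_n(\cdot\mid y)$.

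### 2.2 Random weighting: tuning regimes

The nonnegative tuning parameters may depend on $n$, the data and the weights. We assume that, for constants $\lambda_0,\beta\in[0,\infty)$,

$$
\lambda_1/n\to\lambda_0,\qquad \lambda_2\to\beta\qquad\text{almost surely}.
$$

A constant $\lambda_1$ corresponds to $\lambda_0=0$. Consistency will hold under either of the following conditions.

**(F)** The setup is fixed and $\lambda_0+\beta>0$.

**(E)** The setup is estimated, $F_*$ has a density $f$ with $E\log^+f(Y)<\infty$, and either $\lambda_0>0$ or $\beta>1$.

The condition on $f$ holds for every bounded density. Parts (b) and (c) of Ng and Newton's Theorems 5.1 and 5.2 fall under (F), with $\lambda_0>0$ and $\beta=0$.

## 3 Population Problem

### 3.1 RW SDP-rich: limiting criterion

A *configuration* $\theta$ consists of a number $K\in\{1,2,\dots,\infty\}$, centroids $\mu_k$, positive proportions $\pi_k$ summing to one, and a covariance $\Sigma$. In the fixed setup $\Sigma=\Sigma_0$. Put

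$$
c_k(y)=\tfrac12\|y-\mu_k\|_\Sigma^2,\qquad b_k=-\beta\log\pi_k,
$$

and, with $0\cdot\infty=0$, define

$$
M(\theta)=E\Big[\inf_k\{Wc_k(Y)+b_k\}\Big]+\tfrac12\log|\Sigma|+\lambda_0K,\qquad M_*=\inf_\theta M(\theta).\tag{3.1}
$$

When $K<\infty$ or $\beta>0$, let $z_\theta(y,w)$ be the least index minimizing $wc_k(y)+b_k$. It exists because $b_k\to\infty$ when $K=\infty$ and $\beta>0$. The target set is

$$
\Theta_*=\big\{\theta:\ M(\theta)=M_*,\quad \pi_1\ge\pi_2\ge\cdots,\quad \pi_k=P(z_\theta(Y,W)=k)\ \text{for all }k\big\}.
$$

If $\beta=0$, then $z_\theta$ is the Voronoi label of $y$, and in the fixed setup $M$ is the usual DP-means risk up to a constant.

For any random label $Z$ defined jointly with $(Y,W)$, let $M(\theta;Z)$ be (3.1) with the infimum replaced by $Wc_Z(Y)+b_Z$. Always $M(\theta;Z)\ge M(\theta)\ge M_*$. The argument for ties in the next lemma adapts a standard one for quantizers (Graf and Luschgy, 2000, Section 4).

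**Lemma 3.1 (Optimal labels).** *Let $\lambda_0+\beta>0$. Suppose that $P(Z=k)=\pi_k$ for all $k$ and that $M(\theta;Z)\le M_*$. Then $\theta$ minimizes $M$, its centroids are distinct, and*

$$
\mu_k=E[WY;Z=k]\,/\,E[W;Z=k].
$$

*Moreover, $Z$ is almost surely the only index minimizing $Wc_k(Y)+b_k$.*

*Proof of Lemma 3.1.* We have $M(\theta;Z)=M(\theta)=M_*$, and this value is finite. Hence $Z$ is almost surely a minimizing index.

Let $Z'$ be any label that is almost surely minimizing. Then $M(\theta;Z')=M_*$ cannot be reduced by moving $\mu_k$, so

$$
E[W(Y-\mu_k);Z'=k]=0.\tag{3.2}
$$

Taking $Z'=Z$ gives the formula for $\mu_k$.

If two centroids coincide, merge their labels and add their proportions. This leaves $E[Wc_Z(Y)]$ unchanged and strictly reduces $Eb_Z+\lambda_0K$, which is impossible.

Finally, let $T$ be the event that two given indices $j\ne k$ are both minimizing, and let $B\subset T$ be an event. Apply (3.2) to the two labels that equal $Z$ off $B$ and equal $k$, respectively $j$, on $B$. Subtraction gives $E[W(Y-\mu_k);B]=0$. Since $B$ is arbitrary, $Y=\mu_k$ almost surely on $T$. Likewise $Y=\mu_j$ on $T$, so $P(T)=0$. □

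The lemma applies to every $\theta\in\Theta_*$, with $Z=z_\theta(Y,W)$.

### 3.2 RW SDP-rich: allocation probabilities

Let $p_k(y)=P(z_\theta(y,W)=k)$. Suppose that $\beta>0$, $K<\infty$ and $\pi_1>\dots>\pi_K$. For $j<k$, index $k$ beats index $j$ exactly when $w$ exceeds

$$
\tau_{jk}(y)=\frac{b_k-b_j}{(c_j(y)-c_k(y))_+}\in(0,\infty].
$$

Reading an empty minimum as one and an empty maximum as zero, we obtain

$$
p_k(y)=\Big(\min_{j<k}e^{-\tau_{jk}(y)}-\max_{l>k}e^{-\tau_{kl}(y)}\Big)_+.\tag{3.3}
$$

In particular, every $y$ joins the largest cluster with positive probability. The weights also smooth the criterion.

**Lemma 3.2 (Smoothness).** *Let $\beta>0$, and let $\theta$ have finitely many distinct centroids and distinct proportions. Suppose that $F_*$ gives zero mass to hyperplanes and, in the estimated setup, has a finite third moment. Then $M$, with $K$ held fixed, is twice differentiable at $\theta$.*

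*Proof of Lemma 3.2.* Number the proportions in decreasing order. Near $\theta$ ties have probability zero, so

$$
\nabla M=E\sum_k\big[r_k(Y)\nabla c_k(Y)+p_k(Y)\nabla b_k\big]+\tfrac12\nabla\log|\Sigma|.
$$

Here $r_k(y)=E[W;z_\theta(y,W)=k]$ is given by (3.3) with $(1+\tau)e^{-\tau}$ in place of $e^{-\tau}$.

With $\tau=s/u_+$, both functions of $\tau$ are smooth in $(s,u)$. Their first derivatives are bounded for $u\in\mathbb R$ and $s$ in a compact subset of $(0,\infty)$. Since $c_j-c_k$ is affine in $y$, the functions $p_k$ and $r_k$ are locally Lipschitz in $\theta$ with constant $O(1+\|y\|)$. The integrand above therefore has an integrable Lipschitz constant.

The integrand is differentiable at $\theta$ unless $c_j(y)=c_k(y)$ for some $j\neq k$, or three of the lines $w\mapsto wc_k(y)+b_k$ meet at one point. If lines $j<k<l$ meet, write $b_k=tb_j+(1-t)b_l$ with $0<t<1$. Then

$$
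c_k(y)=tc_j(y)+(1-t)c_l(y).
$$

This is an affine equation in $y$, and it fails at $y=\mu_k$. All exceptional $y$ thus lie in finitely many hyperplanes. Dominated convergence shows that $\nabla M$ is differentiable at $\theta$. □

### 3.3 RW SDP-rich: covering property

Define $\rho(\theta)=\sup_{y\in\Omega}\inf_kc_k(y)$.

**Proposition 3.3 (Covering of the support).** *Let $\lambda_0=0$, $\beta>0$ and $\theta\in\Theta_*$. Then $\rho(\theta)\le\beta$, so every point of $\Omega$ is within Mahalanobis distance $\sqrt{2\beta}$ of the set of centroids. Furthermore, $K<\infty$ if and only if $\Omega$ is bounded.*

*Proof of Proposition 3.3.* Suppose that $\inf_kc_k(a)>u>\beta$ at some $a\in\Omega$. By continuity, $a$ has a neighborhood $U$ on which

$$
\inf_kc_k(y)-\tfrac12\|y-a\|_\Sigma^2\ge u,
$$

and $F_*(U)>0$. Add a centroid at $a$ with proportion $p$, and multiply the other proportions by $1-p$. Since $b_k\geq0$, the criterion changes by at most

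$$
-\beta\log(1-p)-F_*(U)\,E\big(uW-\beta\log(1/p)\big)_+=-\beta\log(1-p)-F_*(U)\,u\,p^{\beta/u}.
$$

This is negative for small $p$, a contradiction. Hence $\rho(\theta)\le\beta$, and unbounded support forces $K=\infty$.

Now let $\Omega$ be bounded. By Lemma 3.1 the centroids lie in its compact convex hull. So there is a finite $J$ such that each $k$ has some $j\le J$ with $\sup_\Omega|c_j-c_k|\le\beta/2$.

For $k>J$, the event $z_\theta(Y,W)=k$ then requires $W\ge2\log(\pi_j/\pi_k)$. Consequently $\pi_k\le(\pi_k/\pi_j)^2$, which gives $\pi_k\ge\pi_j^2\ge\pi_J^2$. Only finitely many proportions can satisfy this. □

The finiteness theorem of György et al. (2003) for light tails thus has no analogue under exponential weights. Rare large weights sustain additional clusters however light the tails are.

## 4 Large Sample Asymptotics

### 4.1 Strong consistency

Let $\theta_n$ be the configuration of a draw, and set proportions to zero beyond the last cluster. We compare the draw with a configuration $\theta$ through

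$$
\begin{aligned}
\mathcal D_n(\theta)={}&\|\Sigma_n-\Sigma\|+\sum_k|\pi_{n,k}-\pi_k|+\sum_k(\pi_{n,k}\wedge\pi_k)\big(1\wedge\|\mu_{n,k}-\mu_k\|\big)\\
&+\frac1n\#\{i:z_i\ne z_\theta(y_i,W_i)\}.
\end{aligned}
$$

A stronger discrepancy also detects clusters of vanishing size:

$$
\mathcal D_n^+(\theta)=\mathcal D_n(\theta)+|\kappa_n-K|+\mathcal D_{\mathcal H}\big(\{\mu_{n,k}\},\{\mu_k\}\big)+P(z_{\theta_n}\ne z_\theta).
$$

Here $\mathcal D_{\mathcal H}$ is the Hausdorff distance, and the last probability is over a new pair $(Y,W)$. All posterior limits in this subsection and the next hold for almost every data sequence.

**Theorem 4.1 (Strong consistency of RW SDP-rich).** *Assume (F) or (E). Then $\Theta_*$ is nonempty, and for every $\epsilon>0$:*

*(a)* $\ \Pi_n\big(\inf_{\theta\in\Theta_*}\mathcal D_n(\theta)>\epsilon\mid y\big)\to0$;

*(b) if $\lambda_0>0$, then* $\ \Pi_n\big(\inf_{\theta\in\Theta_*}\mathcal D_n^+(\theta)>\epsilon\mid y\big)\to0$.

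**Comments on Assumptions of Theorem 4.1.** When $\beta=0$, the last term of $\mathcal D_n^+$ is half the total $F_*$-mass of the symmetric differences between matched Voronoi cells. If $\Omega$ is bounded, convergence of the distinct centroids gives the same conclusion for Lebesgue measure on $\Omega$. Part (b) under (F) therefore contains parts (b) and (c) of Ng and Newton's Theorems 5.1 and 5.2, and it assumes only a second moment. Remark S.1 covers their part (a), on $K$-means.

Dropping uniqueness matters, because the *rgr* term itself can destroy it. Let $\beta>0$, let $F_*$ have a positive continuous density, and suppose that $\theta\in\Theta_*$ has $K=2$ and $\pi_1=\pi_2$. Put $\Delta=c_1(Y)-c_2(Y)$, so that $P(\Delta>0)=P(\Delta<0)=1/2$. Changing the proportions to $(e^t,e^{-t})/(2\cosh t)$ changes $M$ by

$$
\beta\log\cosh t-\int_0^{2\beta t}P(0<W\Delta<u)\,du.
$$

As $u\downarrow0$, Fatou's lemma gives $P(0<W\Delta<u)/u\to E[\Delta^{-1};\Delta>0]=\infty$. The change is thus negative for small $t>0$, a contradiction. So the two proportions always differ. If $F_*$ is symmetric about a point, reflection then turns any two-cluster optimum into a different one.

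**Remark 4.1.** If $\Theta_*$ is a single configuration, part (a) and bounded convergence give

$$
\frac1n\sum_{i=1}^n\sum_k\big|\Pi_n(z_i=k\mid y)-p_k(y_i)\big|\to0.
$$

By (3.3), the labels can remain random in the limit although the parameters concentrate.

### 4.2 Sublinear price per cluster

**Theorem 4.2 (Collapse below the threshold).** *In the estimated setup, suppose that $F_*$ has a density with $E\log^+f(Y)<\infty$, that $\lambda_0=0$, and that $\beta<1$. Then $M_*=-\infty$, and for every $\epsilon>0$,*

$$
\Pi_n\big(|\Sigma_n|+\max_k\pi_{n,k}>\epsilon\mid y\big)\to0.
$$

*If in addition $\lambda_1$ is bounded and $F_*$ has moments of all orders, then*

$$
\Pi_n\big(\kappa_n\ge n^{d/(d+2)-\epsilon}\mid y\big)\to1.
$$

Ng and Newton recommend $\lambda_2=1/2$ for RW SDP-rich. At that value the posterior is consistent if $\lambda_1/n$ has a positive limit, and it collapses if $\lambda_1=o(n)$. This holds even for a well-separated Gaussian mixture. We do not settle the critical case $\lambda_0=0$, $\beta=1$ of the estimated setup.

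**Theorem 4.3 (Number of clusters).** *Assume (F) or (E), with $\lambda_0=0$.*

*(a) If $\Omega$ is unbounded, then for every $k$,*

$$
\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \Pi_n(\pi_{n,k}<\delta\mid y)=0.
$$

*In particular, $\kappa_n\to\infty$ in posterior probability.*

*(b) If $\Omega$ is bounded and $\rho(\theta)<\beta$ for every $\theta\in\Theta_*$, then the conclusion of Theorem 4.1(b) holds.*

Part (a) applies to a single Gaussian, however large $\beta$ is: for every $k$, the $k$th largest cluster keeps a positive share of the data. The hypothesis of part (b) excludes only equality in the bound $\rho(\theta)\le\beta$ of Proposition 3.3. In the case of equality Theorem 4.1(a) still holds, but we do not rule out additional clusters of vanishing size.

### 4.3 Asymptotic normality and coverage

Suppose that $\Theta_*$ is one finite configuration up to relabelling. Collect its free coordinates in a vector $\vartheta_*$. These are the centroids, the entries of $\Sigma$ if it is estimated, and all but one of the proportions if $\beta>0$. Let $\vartheta_n$ be the corresponding vector of the draw after matching labels, defined arbitrarily when $\kappa_n\ne K$. Put

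$$
\ell_\vartheta(y,w)=\min_k\{wc_k(y)+b_k\}+\tfrac w2\log|\Sigma|.
$$

By Lemma 3.1, its gradient $\dot\ell$ at $\vartheta_*$ exists almost surely. Let $s(y)=E\dot\ell(y,W)$.

**Theorem 4.4 (Bernstein–von Mises theorem).** *Suppose that Theorem 4.1(b) or 4.3(b) applies, that $\lambda_2=\beta$ for all $n$, and that $\Theta_*$ is one configuration up to relabelling. Suppose that $M$ has a second-order Taylor expansion at $\vartheta_*$ with positive definite Hessian $V$. In the estimated setup assume also $E\|Y\|^4<\infty$. Define*

$$
\hat\vartheta_n=\vartheta_*-\frac1nV^{-1}\sum_{i=1}^ns(y_i),
$$

$$
\Lambda_{\rm post}=V^{-1}E[\operatorname{Var}(\dot\ell\mid Y)]V^{-1},\qquad
\Lambda_{\rm samp}=V^{-1}\operatorname{Var}(s(Y))V^{-1}.
$$

*(a) The posterior law of $\sqrt n(\vartheta_n-\hat\vartheta_n)$ converges weakly, in probability, to $N(0,\Lambda_{\rm post})$. The sampling law of $\sqrt n(\hat\vartheta_n-\vartheta_*)$ converges to $N(0,\Lambda_{\rm samp})$.*

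*(b) If $v'\Lambda_{\rm post}v>0$, the equal-tailed $1-\alpha$ credible interval for $v'\vartheta$ covers $v'\vartheta_*$ with probability tending to*

$$
2\Phi\Big(\Phi^{-1}(1-\alpha/2)\sqrt{v'\Lambda_{\rm post}v\,/\,v'\Lambda_{\rm samp}v}\Big)-1.\tag{4.1}
$$

*This is read as one if the denominator is zero.*

*(c) If $\beta=0$, then $\Lambda_{\rm post}=\Lambda_{\rm samp}$, so the limit is $1-\alpha$.*

**Comments on Assumptions of Theorem 4.4.** Lemma 3.2 supplies the Taylor expansion for $\beta>0$ and distinct proportions, without any smoothness of a density. For Voronoi cells, sufficient conditions are in Pollard (1982). The next example shows that part (c) can fail as badly as possible when $\beta>0$.

**Example 4.1 (Coverage near zero and near one).** Take RW DP-rich with $d=1$ and $F_*=(1-q)\delta_0+q\delta_1$, where $0<q<1/2$. Fix $0<\lambda_0<q(1-q)$ and let $\beta$ be small.

Up to a common constant, one cluster costs at least $q(1-q)+\lambda_0$, and three or more cost at least $3\lambda_0$. Two clusters can achieve $2\lambda_0+\beta\log2$. So every optimum has $K=2$ and $E[Wc_Z(Y)]\le\beta\log2$. This forces $(\mu_1,\mu_2,\pi_2)\to(0,1,q)$ as $\beta\downarrow0$.

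Near that point, $Y=0$ always joins cluster 1. The value $Y=1$ joins cluster 2 exactly when

$$
W>\tau=\frac{\beta\log(\pi_1/\pi_2)}{(1-\mu_1)^2-(1-\mu_2)^2}.
$$

Integrating over $W$ and expanding $e^{-\tau}$ gives

$$
M=\text{const}+(1-q)\mu_1^2+q(1-\mu_2)^2-\beta\big[(1-q)\log\pi_1+q\log\pi_2\big]+O(\beta^2),
$$

with the remainder measured in $C^2$ on a fixed neighborhood. Thus $M$ is strictly convex there and the optimum is unique. By Lemma 3.1 it has $\mu_1=O(\beta^2)$, $\mu_2=1$ and $\pi_2=qe^{-\tau}$, with $\tau\asymp\beta$. Hence

$$
V=\operatorname{diag}\Big(2(1-q),\ 2q,\ \frac{\beta}{q(1-q)}\Big)+O(\beta^2).
$$

Let $I=1\{Y=1,W<\tau\}$. With remainders in $L^2$, the $\mu_1$ and $\pi_2$ coordinates of $-V^{-1}\dot\ell$ are

$$
\frac{WI}{1-q}+O(\beta^2)\qquad\text{and}\qquad Y-q-I+O(\beta).
$$

For $\mu_1$, the limiting posterior variance has order $\beta^3$ and the sampling variance is $O(\beta^4)$. For $\pi_2$, the posterior variance has order $\beta$ and the sampling variance tends to $q(1-q)$. As $\beta\downarrow0$, the coverage (4.1) therefore tends to one for $\mu_1$ and to zero for $\pi_2$.

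## Supplementary Material

We use one infinite sequence of weights for all $n$. Below, "almost surely" refers to the joint law of data and weights. If a quantity tends to zero almost surely, then Fubini's theorem shows that it tends to zero in $\Pi_n(\cdot\mid y)$-probability for almost every data sequence. The infima over $\Theta_*$ are universally measurable, being infima of Borel functions over a Borel set.

### S.1 Bounds on the objective

For a partition $z$, define

$$
R(z)=\frac1n\log\frac{n!}{\prod_k\Gamma(n_k)}\ge0,\qquad H(z)=-\sum_k\frac{n_k}n\log\frac{n_k}n.
$$

A draw minimizes $J_n=(\mathscr L_n+\lambda_2\log n!)/n$, in which the *rgr* term is $\lambda_2R(z)$.

**Lemma S.1 (Entropy bounds).** *For $n\ge2$ and every partition,*

$$
\Big(1-\frac2{\log n}\Big)H-n^{-1/2}\le R\le H+\min\Big(1,\frac{\kappa\log n}n\Big).
$$

*In particular, $R\le1+\log\kappa$.*

*Proof of Lemma S.1.* The multinomial coefficient is at most $e^{nH}$, so $nR\le nH+\sum_k\log n_k$. This gives the upper bound.

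The inequalities $\log n!\ge n\log n-n$ and $\log\Gamma(m)\le m\log m-m+1$ give $nR\ge nH-\kappa$. At most $\sqrt n$ clusters have more than $\sqrt n$ points, and each other cluster contributes at least $\frac12\log n$ to $nH$. Hence $\kappa\le\sqrt n+2nH/\log n$. □

Let $S_k=\sum_{z_i=k}W_i$. For a given partition the optimal centroids are

$$
\mu_k=\frac{\sum_{z_i=k}W_iy_i+\xi_0\mu_0}{S_k+\xi_0}.\tag{S.1}
$$

In the estimated setup, the optimal covariance is $\Sigma_z=\Psi_z/(S+\nu)$, where

$$
\Psi_z=\psi_0+\sum_iW_i(y_i-\mu_{z_i})(y_i-\mu_{z_i})'+\xi_0\sum_k(\mu_k-\mu_0)(\mu_k-\mu_0)'.
$$

The centroids (S.1) minimize $\operatorname{tr}\Psi_z$. Comparison with $\mu_k=\mu_0$ shows that, almost surely, $\operatorname{tr}\Sigma_z$ is bounded uniformly in $n$ and $z$. With $a_n=(S+\nu)/n\to1$, the objective at these optimal parameters is

$$
J_n=\frac{a_n}2\big(d+\log|\Sigma_z|\big)+\frac{\lambda_1}n\kappa+\lambda_2R(z).\tag{S.2}
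$$

The next lemma controls the determinant over all partitions at once. It is a sample version of the Shannon lower bound, and its proof uses the likelihood-ratio argument of Barron (1985).

**Lemma S.2 (Uniform determinant bound).** *In the estimated setup, suppose that $F_*$ has a density with $E\log^+f(Y)<\infty$. There is a constant $C>0$ such that, almost surely, for all large $n$ and all partitions $z$,*

$$
\tfrac12\log|\Sigma_z|\ge-R(z)-C.
$$

*Proof of Lemma S.2.* Condition on the weights and consider the following auxiliary model. Draw a partition from the Chinese restaurant process with intensity one, which gives $z$ probability $e^{-nR(z)}$. Then draw

$$
\Sigma\sim IW(\nu_0,\psi_0),\qquad \mu_k\sim N(\mu_0,\Sigma/\xi_0),\qquad y_i\sim N(\mu_{z_i},\Sigma/W_i).
$$

By conjugacy, the density of the observations given $z$ is

$$
g_z=G_n\,|\Psi_z|^{-(n+\nu_0)/2}\prod_iW_i^{d/2}\prod_k(1+S_k/\xi_0)^{-d/2},
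$$

where

$$
G_n=\frac{|\psi_0|^{\nu_0/2}\,\Gamma_d((n+\nu_0)/2)}{\Gamma(1/2)^{nd}\,\Gamma_d(\nu_0/2)}
$$

and $\Gamma_d$ is the multivariate gamma function.

Since $g=\sum_ze^{-nR(z)}g_z$ is a probability density, $E[g/\prod_if(y_i)]\le1$ under the true law. By Markov's inequality and the Borel–Cantelli lemma, $g\le n^2\prod_if(y_i)$ for all large $n$, almost surely. The strong law for $\log^+f(y_i)$ then gives, simultaneously for all $z$,

$$
\log g_z\le nR(z)+O(n).
$$

On the other hand, Stirling's formula gives $\log G_n=\frac{nd}2\log n+O(n)$. Also $\sum_i\log W_i=O(n)$ and $\sum_k\log(1+S_k/\xi_0)\le S/\xi_0=O(n)$. Substituting $\Psi_z=(S+\nu)\Sigma_z$ yields

$$
\log g_z\ge-\frac{n+\nu_0}2\log|\Sigma_z|-O(n).
$$

For large $n$ the implied constants are deterministic and do not depend on $z$. Therefore

$$
\tfrac12\log|\Sigma_z|\ge-\frac{n}{n+\nu_0}\big(R(z)+C\big)\ge-R(z)-C.\qquad\square
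$$

Combining this with (S.2), and enlarging $C$, a draw in the estimated setup eventually satisfies

$$
J_n\ge(\lambda_2-a_n)R+\frac{\lambda_1}n\kappa_n-C.\tag{S.3}
$$

**Lemma S.3 (Upper bound).** *In either setup, $\limsup_n\min J_n\le M_*$ almost surely, including when $M_*=-\infty$.*

*Proof of Lemma S.3.* Finite configurations suffice for the infimum $M_*$. This is clear if $\lambda_0>0$. If $\lambda_0=0$, keep the first $J$ centroids and renormalize their proportions, which can only reduce the $b_k$. Then let $J\to\infty$ and use dominated convergence.

For a finite $\theta$, use its centroids and covariance, set $z_i=z_\theta(y_i,W_i)$, and discard empty clusters. By Lemma S.1 and Gibbs' inequality,

$$
R\le-\frac1n\sum_i\log\pi_{z_i}+\frac{K\log n}n.
$$

The strong law gives $\limsup\min J_n\le M(\theta)$. Apply this to a countable minimizing sequence. □

### S.2 Proof of Theorem 4.1

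Work on an event of probability one on which the preceding bounds hold, the empirical law of $(y_i,W_i)$ converges weakly, and the averages of $W_i$ and $W_i\|y_i\|^2$ converge. We prove the following claim.

> Every subsequence has a further subsequence along which $\mathcal D_n(\theta)\to0$ for some $\theta\in\Theta_*$. If $\lambda_0>0$, then also $\mathcal D_n^+(\theta)\to0$.

The claim implies the theorem. Ordering cells by mass to obtain compactness from an entropy bound is a device from entropy-constrained quantization (György et al., 2003).

*Step 1: bounds on the draw.* By Lemma S.3, $J_n$ is bounded above.

Under (F), all terms of $J_n$ are nonnegative except possibly the bounded term $\frac{a_n}2\log|\Sigma_0|$. Thus $R$ is bounded if $\beta>0$, and $\kappa_n$ is bounded if $\lambda_0>0$.

Under (E), inequality (S.3) bounds $R$ if $\beta>1$. If $\lambda_0>0$, it bounds $\kappa_n$, because $R\le1+\log\kappa_n$.

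In all cases $R$ is bounded, and so is $H$ by Lemma S.1. Under (E), Lemma S.2 now bounds $|\Sigma_n|$ away from zero. Since its trace is bounded, $\Sigma_n$ stays in a compact set of positive definite matrices.

*Step 2: extraction of a limit.* The ordering gives $\pi_{n,k}\le1/k$, so

$$
\sum_{k>J}\pi_{n,k}\le H/\log J\qquad(J\ge2).
$$

The empirical laws $Q_n$ of $(y_i,W_i,z_i)$ on $\mathbb R^d\times[0,\infty)\times\mathbb N$ are therefore tight.

Pass to a subsequence along which $\Sigma_n\to\Sigma$ and $Q_n$ converges to the law of a triple $(Y,W,Z)$. Its first two coordinates have law $F_*\otimes\mathrm{Exp}(1)$. The numbers $\pi_k=P(Z=k)$ are nonincreasing, and Scheffé's lemma gives $\sum_k|\pi_{n,k}-\pi_k|\to0$. Let $K$ count the positive $\pi_k$.

If $\pi_k>0$, then $\liminf S_k/n\ge E[W;Z=k]>0$. So $\mu_{n,k}$ is bounded, by (S.1). A diagonal argument gives $\mu_{n,k}\to\mu_k$ for all such $k$, and this defines $\theta$. If $\lambda_0>0$, we also arrange that $\kappa_n$ equals a constant $\kappa$, necessarily at least $K$.

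*Step 3: optimality of the limit.* By Skorokhod's representation, take triples with laws $Q_n$ that converge almost surely. Their integer labels are eventually constant. Fatou's lemma then gives

$$
\liminf\Big[\frac1{2n}\sum_iW_i\|y_i-\mu_{n,z_i}\|_{\Sigma_n}^2+\beta H\Big]\ge E[Wc_Z(Y)+b_Z].
$$

Lemma S.1 gives $\lambda_2R\ge\beta H-o(1)$. Drop the nonnegative terms of $J_n$ involving $\xi_0$ and $\psi_0$. Lemma S.3 yields

$$
M_*\ge M(\theta;Z),
$$

with the additional term $\lambda_0(\kappa-K)$ on the right when $\lambda_0>0$.

By Lemma 3.1, $\theta\in\Theta_*$, and $Z=z_\theta(Y,W)$ with no ties, almost surely. If $\lambda_0>0$, the additional term must vanish, so $\kappa=K$.

*Step 4: convergence of labels.* On a bounded set of pairs $(y,w)$, only finitely many indices can minimize $wc_k(y)+b_k$, because either $K<\infty$ or $b_k\to\infty$. Hence $z_\theta$ is locally constant wherever there is no tie.

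The function $1\{z\ne z_\theta(y,w)\}$ is thus continuous and zero almost everywhere under the limit law. Its $Q_n$-integral tends to zero. Together with Step 2, this proves $\mathcal D_n(\theta)\to0$.

Whenever $\kappa_n=K<\infty$ eventually, the centroid sets also converge in Hausdorff distance. In that case $z_{\theta_n}\to z_\theta$ at every point without a tie, and dominated convergence gives $\mathcal D_n^+(\theta)\to0$. □

**Remark S.1 (RW $K$-means).** In the fixed setup, let $\lambda_1=\lambda_2=0$, allow at most $K$ clusters, and suppose that $\Omega$ has at least $K$ points. The same proof applies, and Step 1 is immediate. A configuration with fewer than $K$ distinct centroids is strictly improved by adding a point of $\Omega$ that is not a centroid. This replaces the merging argument in Lemma 3.1 and shows that the limit has exactly $K$ clusters. So the conclusion of Theorem 4.1(b) holds for RW $K$-means.

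### S.3 Proof of Theorem 4.2

Let $Z_m$ index the cube of side $1/m$ in the standard grid that contains $Y$. The entropy of $Z_1$ is finite, by the second moment and Gibbs' inequality against probabilities proportional to $e^{-\|j\|^2}$ on $\mathbb Z^d$. The entropy of $Z_m$ exceeds it by at most $d\log m$.

Take the centers and probabilities of the cubes of positive mass, and $\Sigma=m^{-2}I$. Then $c_{Z_m}(Y)\le d/8$, so

$$
M_*\le C-(1-\beta)d\log m\quad\text{for all }m.
$$

Thus $M_*=-\infty$. Lemma S.3 and (S.2) give $|\Sigma_n|\to0$ almost surely.

Suppose that $\pi_{n,1}$ has a positive limit along a subsequence. Choose unit vectors $v_n$ with $v_n'\Sigma_nv_n\to0$. As in Step 2, pass to a further subsequence along which $v_n\to v$, $\mu_{n,1}\to\mu$, and the empirical law of $(y_i,W_i,1\{z_i=1\})$ converges to that of some $(Y,W,I)$. Then $P(I=1)>0$, while

$$
E\big[W(v'(Y-\mu))^2;I=1\big]\le\liminf v_n'\Sigma_nv_n=0.
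$$

So $F_*$ charges a hyperplane, which is impossible. Hence $\pi_{n,1}\to0$.

For the last assertion, fix $0<\gamma<1/(d+2)$ and let $m=\lfloor n^\gamma\rfloor$. The moment assumption gives $\max_{i\le n}\|y_i\|\le n^{o(1)}$ almost surely. The sample therefore occupies at most $n^{d\gamma+o(1)}$ cubes.

Use these cubes as clusters, with their centers and $\Sigma=m^{-2}I$. The terms of $J_n$ involving $\xi_0$, $\psi_0$ and $\lambda_1$ total at most $n^{(d+2)\gamma-1+o(1)}$, which tends to zero. By Lemma S.1,

$$
\min J_n\le-(1-\beta+o(1))\,d\gamma\log n.
$$

Meanwhile (S.3) gives $\min J_n\ge-(1-\beta+o(1))\log\kappa_n-O(1)$. Thus $\liminf\log\kappa_n/\log n\ge d\gamma$. Let $\gamma\uparrow1/(d+2)$. □

### S.4 Proof of Theorem 4.3

(a) Suppose that $\pi_{n,k}\to0$ along a subsequence. The claim in Section S.2 then produces $\theta\in\Theta_*$ with fewer than $k$ clusters, contrary to Proposition 3.3. Hence $\liminf_n\pi_{n,k}>0$ almost surely. The assertion follows from the reverse Fatou inequality

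$$
\limsup_n\Pi_n(\pi_{n,k}<\delta\mid y)\le P\big(\liminf_n\pi_{n,k}\le\delta\mid y_1,y_2,\dots\big).
$$

(b) Take a subsequence with limit $\theta\in\Theta_*$ as in Section S.2. By Proposition 3.3, $K<\infty$. By Step 4 it suffices to show that $\kappa_n=K$ eventually.

Otherwise, along a further subsequence, cluster $K+1$ is a nonempty set $B$ of size $m=o(n)$. Choose $r$ and a rational $t\in(0,1)$ with $\rho(\theta)<r<t\beta$. For large $n$, every $y_i$ satisfies

$$
\min_{k\le K}\tfrac12\|y_i-\mu_{n,k}\|_{\Sigma_n}^2\le r.
$$

Jensen's inequality and the strong law for $e^{tW_i}$ give

$$
\frac tm\sum_{i\in B}W_i\le\log\Big(\frac1m\sum_{i=1}^ne^{tW_i}\Big)\le\log\frac nm+O(1).
$$

Delete cluster $K+1$, and move each of its points to the nearest of the first $K$ centroids. Keep the other parameters fixed.

The weighted distances increase by at most $r\sum_{i\in B}W_i$. The terms involving $\xi_0$ and $\lambda_1$ do not increase. The sum $\sum_k\log\Gamma(n_k)$ increases by at least $m\log n_K-m\log m$, where $n_K/n\to\pi_K>0$. Thus $\mathscr L_n$ changes by at most

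$$
m\Big[\Big(\frac rt-\lambda_2\Big)\log\frac nm+O(1)\Big].
$$

This is negative for large $n$, contradicting optimality. □

### S.5 Proof of Theorem 4.4

Write $P_n$ for the empirical law of $(y_i,W_i)$. We use Theorem 5.23 of van der Vaart (1998), in the following form. Suppose that:

- $\ell_\vartheta$ is almost surely differentiable at $\vartheta_*$, and is locally Lipschitz in $\vartheta$ with a square-integrable constant;
- $E\ell_\vartheta$ has a second-order expansion at its minimizer $\vartheta_*$ with nonsingular Hessian $V$;
- $\vartheta_n$ is consistent and minimizes $P_n\ell_\vartheta$ over a neighborhood of $\vartheta_*$ up to $o_P(1/n)$.

Then

$$
\sqrt n(\vartheta_n-\vartheta_*)=-V^{-1}n^{-1/2}\sum_i\dot\ell(y_i,W_i)+o_P(1).\tag{S.4}
$$

A Lipschitz constant is $C(1+w)(1+\|y\|)$ in the fixed setup and $C(1+w)(1+\|y\|^2)$ in the estimated setup. Each is square integrable under the corresponding moment assumption. Also $E\ell_\vartheta=M-\lambda_0K$, and $\vartheta_n\to\vartheta_*$ almost surely by the preceding proofs. It remains to check approximate minimization.

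Choose a small closed ball around $\vartheta_*$ on which it is the only minimizer of $M$. Let $\tilde\vartheta_n$ minimize $P_n\ell_\vartheta$ on this ball. The Lipschitz bound gives a uniform strong law, so $\tilde\vartheta_n\to\vartheta_*$.

Let $\tilde z$ be the labels induced by $\tilde\vartheta_n$. There are almost surely no ties at $\vartheta_*$. So the probability that the label of $(Y,W)$ varies over a ball of radius $\delta$ around $\vartheta_*$ tends to zero with $\delta$. By the strong law, the cluster proportions of $\tilde z$ converge to those of the optimum.

Compare (2.1) at the draw and at $(\tilde z,\tilde\vartheta_n)$. Both eventually have $K$ clusters, so the $\lambda_1$ terms cancel. The terms involving $\xi_0$, $\psi_0$ and $\nu$ have the same finite limits. By Stirling's formula, for either partition,

$$
n(R-H)=\gamma_n+\tfrac12\sum_{k\le K}\log(n_k/n)+o(1),
$$

where $\gamma_n$ depends only on $n$ and $K$. The two values of $n(R-H)$ thus differ by $o(1)$. It follows that

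$$
T=\sum_iW_ic_{z_i}(y_i)+\frac S2\log|\Sigma|+\beta nH(z)
$$

satisfies $T(\text{draw})\le T(\tilde z,\tilde\vartheta_n)+o(1)$.

The proportions of the draw are its empirical proportions, so $nP_n\ell_{\vartheta_n}\le T(\text{draw})$. Gibbs' inequality gives $T(\tilde z,\tilde\vartheta_n)\le nP_n\ell_{\tilde\vartheta_n}$. This proves approximate minimization, and hence (S.4).

Put $\eta=\dot\ell-s$. Then (S.4) becomes

$$
\sqrt n(\vartheta_n-\hat\vartheta_n)=-V^{-1}n^{-1/2}\sum_i\eta(y_i,W_i)+o_P(1).
$$

Given the data, the summands are independent and centered. Their average covariance converges almost surely to $E\operatorname{Var}(\dot\ell\mid Y)$. For every integer $L$, the upper limit of the conditional Lindeberg sum is at most $E[\|\eta\|^2;\|\eta\|>L]$, so it is zero. The Lindeberg–Feller theorem gives the conditional normal limit. By Markov's inequality, the conditional probability that the remainder exceeds any fixed level tends to zero in probability.

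Since $Es(Y)=\nabla M(\vartheta_*)=0$, the ordinary central limit theorem gives the limit for $\hat\vartheta_n$. This proves (a).

By (a), the endpoints of the credible interval are

$$
v'\hat\vartheta_n\pm n^{-1/2}\Phi^{-1}(1-\alpha/2)\sqrt{v'\Lambda_{\rm post}v}+o_P(n^{-1/2}),
$$

which gives (b). If $\beta=0$, then $\dot\ell(y,w)=w\,s(y)$. Since $\operatorname{Var}W=1$ and $Es(Y)=0$, part (c) follows. □
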